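# Diffusive preparation and photon-loss threshold of a grid state stabilized by two dissipation channels

Claude

*Autonomous unpublished manuscript*

## Abstract

Robin, Rouchon and Sellem proposed, on numerical evidence, to stabilize the Gottesman-Kitaev-Preskill (GKP) qunaught with two dissipators. We analyze this dynamics as its regularization parameter $\epsilon$ tends to zero. Each dissipator flips the stabilizer enforced by the other, so the target is reached by a random search. For a fixed initial state and a photon-loss rate $\kappa=o(\epsilon^3)$, the fidelity at times of order $\epsilon^{-2}$ converges to a hitting probability of an explicit reversible diffusion. For small $\epsilon$ and all $\kappa\ge0$, every steady state has infidelity of exact order $\min(1,\epsilon^{3/2}+\kappa\epsilon^{-3})$. The threshold $\epsilon^3$ comes from a parity rule that prevents the local correction of a lost photon. At this threshold we compute the limiting fidelity and the limiting law of the stabilizer phases. All proofs hold in the infinite-dimensional Hilbert space.

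## 1. Introduction

The qunaught is the single state of the one-dimensional GKP code [2]. It senses small displacements in both quadratures at once [3, 4]. Robin, Rouchon and Sellem [1] proposed to stabilize grid states with the Lindblad equation

$$\dot\rho=\mathcal L\rho:=D[M_1]\rho+D[M_2]\rho+\kappa D[a]\rho,\tag{1}$$

$$M_1=\sin(\eta q)+i\epsilon\cos(\eta q)\,p,\qquad M_2=\sin(\eta p)-i\epsilon\cos(\eta p)\,q,$$

where $D[M]\rho=M\rho M^\dagger-\frac12\{M^\dagger M,\rho\}$ and $\kappa$ is the photon-loss rate. For the qubit, $\eta=\sqrt\pi$, they derive the convergence of periodic observables from the fact that $M_2$ commutes with the stabilizer $e^{2i\eta q}$. For the qunaught, $\eta=\sqrt{\pi/2}$, they have a formal energy bound and simulations. In these simulations, loss erases the contrast of the grid but preserves its fine structure.

At $\eta=\sqrt{\pi/2}$, however, $M_2$ *anticommutes* with $e^{2i\eta q}$, and $M_1$ with $e^{2i\eta p}$. A jump that cools one quadrature displaces the other by half a period. We ask whether the qunaught is nevertheless prepared as $\epsilon\to0$, how fast, and how much loss it tolerates.

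We prove three statements.

- If $\kappa=o(\epsilon^3)$, preparation from any fixed state takes a time of order $\epsilon^{-2}$, with an explicit limit law (Theorem 1).
- For small $\epsilon$ and all $\kappa\ge0$, the infidelity of every steady state is of exact order $\min(1,\epsilon^{3/2}+\kappa\epsilon^{-3})$ (Theorem 2).
- If $\beta=\pi\kappa/(4\epsilon^3\eta^3)$ is fixed, the steady-state fidelity tends to $\mathcal C(\beta)/(\mathcal C(\beta)+2\beta)$, where $\mathcal C$ is an explicit capacity. The law of the stabilizer phases tends to a sharp peak plus a background whose shape does not depend on $\beta$ (Theorem 2).

For comparison, the four-dissipator dynamics relaxes its stabilizers in a time of order $\epsilon^{-1}$ [5]. Half-period displacements also occur in discrete-time protocols, where they are deterministic and are compensated by gauge or phase updates [6, 7]. In (1) they are random and unrecorded. We know of no earlier analysis of this situation.

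The mechanism resembles velocity-selective coherent population trapping, in which random recoils eventually bring an atom into a dark state [8, 9]. Our tools include the Zak representation [10], perturbed test functions [11], and Lyapunov inequalities for Lindblad equations [12], here extending the energy estimate of [1].

Secs. 2 and 3 introduce the modular variables and the limiting diffusion. Sec. 4 contains the a priori estimates, and Sec. 5 treats the capture by the qunaught. The theorems are proved in Secs. 6 and 7. Longer computations are in the Appendix.

## 2. Qunaught state and modular variables

Throughout, $\eta=\sqrt{\pi/2}$, $a=(q+ip)/\sqrt2$, $N=a^\dagger a$, and

$$\delta=\epsilon\eta,\qquad h=\sqrt\delta,\qquad \beta=\frac{\pi\kappa}{4\delta^3}.$$

Limits are taken as $\delta\to0$. The symbol $\asymp$ means that the ratio lies between two positive constants.

Let $|\#\rangle$ be the Dirac comb on $q\in\sqrt{2\pi}\,\mathbb Z$. The target is the normalized finite-energy qunaught $\psi_\epsilon\propto e^{-(\epsilon/\eta)N}|\#\rangle$.

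Put $k_1=p/\eta$ and $k_2=-q/\eta$. The Zak transform $\Phi(x)\propto\langle\#|e^{ix\cdot k}|\phi\rangle$ identifies $\mathcal H=L^2(\mathbb R)$ with the locally square-integrable functions on $\mathbb R^2$ fixed by $U_1^2$ and $U_2^2$, where

$$U_1\Phi(x)=e^{ix_1/2}\Phi(x+\tfrac\pi2e_2),\qquad U_2\Phi(x)=e^{-ix_2/2}\Phi(x+\tfrac\pi2e_1).$$

The norm is that of $L^2(\mathbb T)$, with $\mathbb T=(\mathbb R/\pi\mathbb Z)^2$. The stabilizers $e^{2i\eta q}$ and $e^{2i\eta p}$ become $e^{2ix_1}$ and $e^{2ix_2}$. Also $k_1=-i\partial_1+x_2/\pi$ and $k_2=-i\partial_2-x_1/\pi$.

Write $s_j=\sin x_j$, $c_j=\cos x_j$ and $K_j=hk_j$. Since $e^{\pm i\eta q}=U_1e^{\pm ix_1}$ and $e^{\pm i\eta p}=U_2e^{\pm ix_2}$,

$$L_j:=M_j/h=U_j\ell_j,\qquad \ell_j=s_j/h+ic_jK_j.\tag{2}$$

On functions of the plane, $U_j$ commutes with $K_1$, $K_2$ and $\ell_j$. We set $H=\sum_jL_j^\dagger L_j=\sum_j\ell_j^\dagger\ell_j$.

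Let $z\in\{0,\pi/2\}^2$. A *packet at $z$* is a $\delta$-dependent vector supported in $|x-z|\le1/2$ modulo $\pi\mathbb Z^2$, and equal there to

$$h^{-1}e^{i(z_1x_2-z_2x_1)/\pi}\,v(\xi),\qquad \xi=(x-z)/h,$$

with a *profile* $v$ bounded in the Schwartz space. Fix a smooth radial cutoff $\chi$, equal to $1$ on $|x|\le1/4$ and supported in $|x|<1/2$. We write $J_zv$ for the packet with profile $\chi(h\xi)v(\xi)$.

On profiles, put $b_j=(\xi_j+\partial_{\xi_j})/\sqrt2$ and $\hat n=\sum_j b_j^\dagger b_j$. Let $\phi_0$ be the vacuum of $\hat n$, and $\phi_j=b_j^\dagger\phi_0$. The operator $U_j$ moves a packet and multiplies its profile by a constant phase. Moreover $K_1=-i\partial_{\xi_1}+\delta\xi_2/\pi$ and $K_2=-i\partial_{\xi_2}-\delta\xi_1/\pi$. Hence, on profiles,

$$\ell_j=\begin{cases}\sqrt2\,b_j+O(\delta),&z_j=0,\\ h^{-1}\big[1-\delta(\xi_j^2/2+\xi_j\partial_{\xi_j})+O(\delta^2)\big],&z_j=\pi/2.\end{cases}\tag{3}$$

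**Lemma 1 (Approximate dark state).** *Let $\psi$ be the normalized packet at $0$ proportional to $\chi(x)(c_1c_2)^{1/\delta}$. Then $\|\psi-\psi_\epsilon\|=O(\delta)$, and $\delta^{-1}L_j\psi$ and $\delta^{-2}H\psi$ are packets. Up to phases, the profiles of $\delta^{-1}L_1\psi$ and $\delta^{-1}L_2\psi$ tend to $\phi_2/(\sqrt2\pi)$ and $\phi_1/(\sqrt2\pi)$.*

*Proof.* The profile of $\psi$ is $\phi_0+O(\delta)$. The operator $e^{-(\epsilon/\eta)N}$ is proportional to $\int e^{-|x|^2/2\delta'}e^{-ix\cdot k}dx$, with $\delta'=2\eta^2\tanh(\delta/2\eta^2)=\delta+O(\delta^3)$. So $\psi_\epsilon$ is the quasi-periodization of this Gaussian, which gives the first claim.

Up to exponentially small terms, $\ell_1\psi=i\delta c_1\xi_2\psi/\pi$ and $\ell_2\psi=-i\delta c_2\xi_1\psi/\pi$. The term of order $\delta$ in $H\psi$ is therefore proportional to $(b_1^\dagger\xi_2-b_2^\dagger\xi_1)\phi_0=0$. ∎

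## 3. Two-dissipator dynamics

### Parity and slow observables

The parity $(-1)^N$ acts by $x\mapsto-x$ and anticommutes with $M_1$, $M_2$ and $a$. The even and odd blocks $\rho_+\oplus\rho_-$ of a solution therefore solve (1) on $\mathcal H\oplus\mathcal H$, with every jump exchanging the two summands. We work in this doubled space and place the even vector $\psi$ in the first summand.

On $\Omega=\mathbb T\times\{\pm\}$, define

$$\iota(x,\pm)=(x,\mp),\qquad\tau_1(x,\pm)=(x+\tfrac\pi2e_2,\mp),\qquad\tau_2(x,\pm)=(x+\tfrac\pi2e_1,\mp).$$

These maps act on an operator $O=\sum_\alpha f_\alpha K_1^{\alpha_1}K_2^{\alpha_2}$ through its coefficients $f_\alpha:\Omega\to\mathbb C$. By (2), the rescaled adjoint generator without loss, $\mathbb L=\sum_jD^*[L_j]$, is

$$\mathbb LO=\sum_j\ell_j^\dagger(\tau_jO-O)\ell_j+\sum_jD^*[\ell_j]O.\tag{4}$$

Let $\overline O=\frac14(1+\tau_1)(1+\tau_2)O$, and call $O$ *slow* if $\overline O=O$. Slow functions are functions on the torus

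$$\mathbb S=\mathbb R^2\big/\big(\mathbb Z(\tfrac\pi2,\tfrac\pi2)+\mathbb Z(\tfrac\pi2,-\tfrac\pi2)\big),$$

through the projection $(x,+)\mapsto x$, $(x,-)\mapsto x+\frac\pi2e_1$.

The function $W=\sin^22x_1+\sin^22x_2$ has two zeros on $\mathbb S$, namely $o_+=(0,0)$ and $o_-=(\frac\pi2,0)$. The qunaught lies above $o_+$. Photon loss acts through $\iota$, which exchanges $o_+$ and $o_-$. We write $r$ for the distance to $\{o_+,o_-\}$.

### The limiting diffusion

Put $u_j=\cos2x_j$, $X_j=s_jc_j\partial_j$ and $V=u_2X_1+u_1X_2$. Define

$$\mathcal A=\tfrac14\Delta+X_1^2+X_2^2+V\,W^{-1}V,\tag{5}$$

and let $\mathcal A_\delta$ be the same operator with $W+\delta$ in place of $W$. Let $d\nu=Z^{-1}W^{-1/2}dx$, normalized to have mass one on the square $\square=[-\frac\pi4,\frac\pi4]^2$. The next two lemmas are proved in Appendix A.

**Lemma 2 (Symmetry).** *One has $\mathcal Af=W^{1/2}\operatorname{div}(W^{-1/2}A\nabla f)$, where the bounded, uniformly positive matrix $A$ is given by*

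$$\nabla f\cdot A\nabla f=\tfrac14|\nabla f|^2+(X_1f)^2+(X_2f)^2+(Vf)^2/W.$$

*Moreover $\mathcal A\sqrt W=-2(\sin^42x_1+\sin^42x_2)/\sqrt W$. In polar coordinates around $o_\pm$,*

$$\mathcal A=\tfrac12\partial_r^2+\tfrac1{4r^2}\partial_\vartheta^2+O(r^2)\nabla^2+O(r)\nabla.\tag{6}$$

The leading part of (6) has no radial drift. This is why the diffusion can hit a point although it lives in two dimensions.

**Lemma 3 (Boundary behavior).** *Let $\lambda\ge0$ and $g\in C^\infty(\mathbb S)$. The equation $(\lambda-\mathcal A)f=g$ on $\mathbb S\setminus\{o_\pm\}$ has a unique solution continuous on $\mathbb S$ with prescribed values at $o_\pm$. Near these points,*

$$f=f(o_\pm)+c_\pm\sqrt W+e,\qquad\nabla^ke=o(r^{1-k})\quad(k\le2).\tag{7}$$

Call $f$ *admissible* if it is smooth off $o_\pm$, $\mathcal Af$ is bounded, and (7) holds with $c_-=0$. This is a reflecting condition at $o_-$.

Finally, define the capacity

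$$\mathcal C(\beta)=\min\Big\{\int_\square(\nabla f\cdot A\nabla f+\beta f^2)\,d\nu:\ f\text{ Lipschitz},\ f(0)=1,\ f|_{\partial\square}=0\Big\}.\tag{8}$$

It is continuous in $\beta$. Since $d\nu\asymp dr\,d\vartheta$, comparison with the problem on an interval gives $\mathcal C(\beta)\asymp\sqrt{1+\beta}$.

## 4. A priori estimates

Let $R=\sqrt{1+W/\delta}$, so that $1\le R\le C/h$. A *weight* is a function $w=R^{t}(1+R/L)^{t'}$ with fixed real exponents and a parameter $L\ge1$. Constants never depend on $L$ or $\delta$.

Write $f\in S(w)$ if $|(h\partial)^\alpha f|\le C_\alpha wR^{-|\alpha|}$ for all $\alpha$. Let $\Psi_n(w)$ consist of the operators $\sum_{|\alpha|\le n}f_\alpha K^\alpha$ with $f_\alpha\in S(w)$. Orders add and weights multiply under composition. Note that $h\in S(R^{-1})$ and $s_jc_j/h\in S(R)$. Put $\mathcal N=1+K_1^2+K_2^2=1+\delta(2N+1)/\eta^2$.

The next two lemmas are proved in Appendices B and C.

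**Lemma 4 (Moments).** *Fix the exponents of $w$ and a large enough even $n$. For small $\delta$, the operator $B=\sqrt w\,\mathcal N^n\sqrt w$ satisfies*

$$\mathbb LB\le-B+Cw,\qquad|\langle\phi,O\phi\rangle|\le C\langle\phi,B\phi\rangle\quad\text{for }O\in\Psi_{2n}(w).\tag{9}$$

*For all $\kappa\ge0$, equation (1) defines a semigroup of quantum channels with $\operatorname{Tr}\mathcal N^n\rho(t)\le e^{-\delta t}\operatorname{Tr}\mathcal N^n\rho(0)+C$. Steady states exist, and all of them satisfy $\operatorname{Tr}\mathcal N^n\rho\le C$. The constants do not depend on $\kappa$.*

Only finitely many moments are used below, so Lemma 4 justifies all traces once $\delta$ is small.

**Lemma 5 (Correctors).** *Let $f$ be slow, with $h\nabla f\in S(w)$. There is an operator $\hat f$ such that*

$$\hat f-f\in\Psi_2(wR^{-1}),\qquad\mathbb L\hat f-\delta\mathcal A_\delta f\in\Psi_4(wR^{-2}).$$

*Both differences are supported in $\operatorname{supp}\nabla f$. Also, for $G\in\Psi_n(w)$ with $\overline G=0$, there is $\mathcal RG\in\Psi_n(wR^{-2})$ such that $\mathbb L\mathcal RG-G\in\Psi_{n+2}(wR^{-1})$. The map $\mathcal R$ does not enlarge supports in $\mathbb S$.*

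To treat steady states and trajectories together, we now let $\rho$ be a state satisfying

$$\mathcal L\rho=\lambda\delta^2(\rho-\rho_0).\tag{10}$$

There are two cases. Either $\lambda=0$ and $\rho$ is steady, or $\lambda>0$ is fixed and $\rho=\lambda\int_0^\infty e^{-\lambda t}\rho(t/\delta^2)\,dt$. In the second case, $\rho(0)=\rho_0$ is fixed and has finite Fock support. We assume that $\beta$ is bounded until Sec. 7.

Let $P=|\psi\rangle\langle\psi|$ and $P^\perp=1-P$. Define

$$\langle O\rangle=\operatorname{Tr}\rho O,\quad F=\langle P\rangle,\quad\sigma=P^\perp\rho P^\perp,\quad\sigma(O)=\operatorname{Tr}\sigma O,\quad\zeta=P^\perp\rho\psi,$$

$$\gamma=\beta+\lambda,\qquad E=1-F+\gamma,\qquad m=\sigma(R^{-2}).$$

Let $m_\pm$ be the contribution to $m$ of the disc of radius $1/2$ around $o_\pm$. Outside any fixed neighborhood of $\{o_+,o_-\}$, the contribution to $m$ is $O(\delta(1-F))=o(hE)$.

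**Lemma 6 (Removing the dark state).** *For $O\in\Psi_n(w)$,*

$$|\langle\mathbb LO\rangle|\le C\gamma\delta\sup w,\tag{11}$$

$$|\langle\mathbb LO\rangle-\sigma(\mathbb LO)|\le C(m_++\delta^2+\gamma\delta),\tag{12}$$

$$|\sigma(O)|\le C\big(\sigma(w)+m+\delta^2+\gamma\delta\sup w\big).\tag{13}$$

*In (12), only the coefficients of $O$ above the disc around $o_+$ matter.*

*Proof.* We have $\kappa\delta^{-2}D^*[a]=\beta D^*[K_1+iK_2]$, where the jump exchanges the summands. So (11) follows from (10) and Lemma 4. Likewise, $\langle\mathbb LO\rangle=O(\gamma\delta)$ when $O=|v\rangle\langle v'|$ for packets $v,v'$.

For a packet $v$ above $o_+$, the Cauchy–Schwarz inequality gives $\langle v,\sigma v\rangle\le Cm_+$ and $|\langle\zeta,v\rangle|\le C\sqrt{m_+}$. Now let $v$ be a packet at $(0,+)$. Then

$$\big\langle\mathbb L(|v\rangle\langle\psi|)\big\rangle=\sum_j\langle L_j^\dagger\psi,\rho L_j^\dagger v\rangle-\tfrac12\langle\zeta,Hv\rangle-\tfrac F2\langle H\psi,v\rangle-\tfrac12\langle H\psi,\rho v\rangle.$$

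By (3), $L_j^\dagger\psi$ and $L_j^\dagger v$ are packets, and their supports are disjoint from that of $\psi$. With Lemma 1 this yields

$$|\langle\zeta,Hv\rangle|\le C(m_++\delta^2+\gamma\delta).\tag{14}$$

For (12) we may take $O$ symmetric. The difference to be bounded is $F\langle\psi,(\mathbb LO)\psi\rangle+2\operatorname{Re}\langle\zeta,(\mathbb LO)\psi\rangle$, where

$$(\mathbb LO)\psi=\sum_jL_j^\dagger OL_j\psi-\tfrac12OH\psi-\tfrac12HO\psi.\tag{15}$$

By Lemma 1, the product of (15) with $\psi$ is $O(\delta^2)$. Its first two terms are $\delta$ times a packet, so their product with $\zeta$ is $O(\delta\sqrt{m_+})=O(m_++\delta^2)$. The last term is covered by (14).

Finally, (9) gives $\sigma(B)\le C\sigma(w)-\sigma(\mathbb LB)$. So (13) follows from (11) and (12). ∎

**Lemma 7 (Radial estimate).** *Fix $k\ge0$ and let $w_L=R^k(1+R/L)^{-k-3/2}$. For $O\in\Psi_n(w_L)$,*

$$|\sigma(O)|\le C(m+\delta^2+L^{k+1}hE).$$

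*Proof.* Where $R\ge2$, we have $R-\sqrt W/h\in S(R^{-1})$ and $\delta/(W+\delta)-\delta/W\in S(R^{-4})$. Together with (6), this gives

$$\delta\mathcal A_\delta R=h\mathcal A\sqrt W+O(R^{-3}),\qquad\delta\,\nabla R\cdot A_\delta\nabla R=2+O(R^{-2}+hR),\tag{16}$$

where $A_\delta$ is the principal matrix of $\mathcal A_\delta$. Where $R\le2$, all terms in (16) are bounded, so it holds there too.

Take $f=\varphi(R)$ with $\varphi''=w_L$ and $\varphi(0)=\varphi'(0)=0$. Let $v_L=R^{k+1}(1+R/L)^{-k-1}$, which is at most $L^{k+1}$. Then $f\in S(Rv_L)$ and $h\nabla f\in S(v_L)$. Since $\mathcal A\sqrt W$ is bounded,

$$\delta\mathcal A_\delta f=2w_L+O(v_LR^{-2}+hL^{k+1}).$$

Apply (11) and (12) to $\hat f$, and (13) to the remainder in Lemma 5. As $\sup Rv_L\le CL^{k+1}/h$, we obtain

$$2\sigma(w_L)\le C\sigma(v_LR^{-2})+C(m+\delta^2+L^{k+1}hE).$$

For every $\theta>0$ we have $v_LR^{-2}\le\sqrt2\,w_LR^{-1/2}\le\theta w_L+C_\theta R^{-2}$. The first term on the right can thus be absorbed. Then (13) gives the claim. ∎

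## 5. Capture by the qunaught

### The local equation

Set $d=m+\delta^2+hE$. The four points of $\Omega$ above $o_\pm$ are $z^0=(0,\pm)$, $z^1=\tau_1z^0$, $z^2=\tau_2z^0$ and $z^3=\tau_1\tau_2z^0$. For each of them, consider the positive operator

$$d^{-1}\langle\xi\rangle^{-1}J_z^\dagger\sigma J_z\langle\xi\rangle^{-1},\qquad\langle\xi\rangle=\sqrt{1+|\xi|^2}.$$

By Lemma 7 with $k=0$ and $L=1$, its trace against $-\Delta+\langle\xi\rangle^{1/2}$ is bounded. These operators therefore converge in trace norm along a subsequence.

In particular, the operators $d^{-1}J_z^\dagger\sigma J_z$ converge to positive forms $\sigma_0,\dots,\sigma_3$, continuous for the norm $\|\langle\xi\rangle v\|$. If the four forms above $o_\pm$ vanish, then $m_\pm=o(d)$. The vector $\phi_0$ is null for $\sigma_0$: above $o_+$ because $\sigma\psi=0$, and above $o_-$ by parity.

Passing to a further subsequence, set $\varkappa=\lim F\delta^2/(4\pi^2d)$ above $o_+$, and $\varkappa=0$ above $o_-$. Write $\mathcal Jf=\sum_jb_j^\dagger fb_j$ and $\mathcal Ef=\frac12\{\hat n,f\}$.

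**Lemma 8 (Local equation).** *One has $\sigma_1=\sigma_2=\sigma_3$. For finite Hermitian matrices $f_0,f_1$ in the Hermite basis with $f_0\phi_0=0$,*

$$\sigma_0(\mathcal Jf_1-\mathcal Ef_0)+\sigma_1\big(\mathcal Jf_0-\mathcal Ef_1+[\xi\cdot\nabla,f_1]\big)=-\varkappa\sum_{j=1,2}\langle\phi_j,f_1\phi_j\rangle.\tag{17}$$

*Proof.* Take four such matrices and let $O=P^\perp\big(\sum_iJ_{z^i}f_iJ_{z^i}^\dagger\big)P^\perp$. Then $\langle\mathbb LO\rangle=O(\gamma\delta)=o(d)$. Above $o_-$, this expectation equals $\sigma(\mathbb LO)$.

Above $o_+$, (15) and $O\psi=0$ give $(\mathbb LO)\psi=\delta v$. Here $v$ is a packet at $z^0$ whose profile tends to a finite Hermite sum. Write that sum as $c\phi_0+2\hat nv'$. Then $v-c\psi-HJ_{z^0}v'$ has a profile tending to zero, so (14) gives

$$\delta\langle\zeta,v\rangle=\delta\big(O(d)+o(\sqrt d)\big)=o(d).$$

In both cases, therefore,

$$\sigma(\mathbb LO)=-F\sum_j\langle L_j\psi,OL_j\psi\rangle+o(d).\tag{18}$$

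Multiply (18) by $\delta/d$ and use (3). The limit is $\sum_{j=1,2}(\sigma_j-\sigma_3)(f_3-f_j)=0$, so the three forms agree.

Next take $f_1=f_2=f_3$, which cancels the terms of order $1/\delta$. By (3), the link between $z^1$ and $z^3$ contributes $[\xi_2\partial_{\xi_2},f_1]$ at each end. The link between $z^2$ and $z^3$ contributes $[\xi_1\partial_{\xi_1},f_1]$ at each end. The link between $z^0$ and $z^j$ has limiting jump operator $\sqrt2\,b_j$. Dividing (18) by $2d$ and using Lemma 1 gives (17). ∎

Equation (17) describes two damped modes with a squeezing drive that is switched on or off at each emission. A quartic observable shows that they have no localized stationary state other than the dark one.

**Proposition 1 (No other trap).** *For small $\delta$, $m+\delta^2\le ChE$.*

*Proof.* Otherwise $hE=o(d)$ along a sequence, and then $m+F\delta^2\sim d$.

Apply Lemma 7 with $k=6$ to $(K^\alpha)^\dagger w_LK^\alpha$ for $|\alpha|\le3$. Let $\delta\to0$ and then $L\to\infty$. By Fatou's lemma, the $\sigma_i$ are trace class and $\operatorname{Tr}\hat n^3\sigma_i<\infty$. By truncation in the Hermite basis and dominated convergence, (17) extends to polynomials of degree at most four in $b_j,b_j^\dagger$.

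Let $\mathsf X=|\xi|^2$, $\mathsf Y=-\Delta$ and $g=\frac12(\mathsf X-\mathsf Y)=\frac12\sum_j(b_j^2+b_j^{\dagger2})$. Choose

$$f_0=\tfrac12\mathcal Jg,\qquad f_1=f_0+g.$$

The map $\mathcal J-\mathcal E$ multiplies a normally ordered monomial of degree $k$ by $-k/2$. Hence $\mathcal Jg=\mathcal Eg-g$. Since $\hat n=\frac12(\mathsf X+\mathsf Y)-1$, this gives $f_1=\frac18(\mathsf X^2-\mathsf Y^2)$. The same rule gives $\mathcal Jf_1-\mathcal Ef_0=0$, and

$$\begin{aligned}\mathcal Jf_0-\mathcal Ef_1+[\xi\cdot\nabla,f_1]&=-4f_0-g+\tfrac12(\mathsf X^2+\mathsf Y^2)\\&=(\mathsf Y-1)^2+\tfrac12(3\mathsf X+\mathsf Y)-1\ \ge\ \sqrt3-1.\end{aligned}$$

The inequality uses the ground-state bound $3\mathsf X+\mathsf Y\ge2\sqrt3$ in two dimensions.

The Fourier transform changes the sign of $f_1$, so $\langle\phi_j,f_1\phi_j\rangle=0$. Thus (17) forces $\sigma_1=0$.

Now take $f_0=0$ and $f_1=1$. This gives $\sigma_0(\hat n)=-2\varkappa$, so $\sigma_0=0$ and $\varkappa=0$. The argument applies above both $o_+$ and $o_-$. Hence $m+F\delta^2=o(d)$, a contradiction. ∎

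**Proposition 2 (Capture at $o_+$).** *If $E/\delta^{3/2}\to\infty$, then $m_+=o(hE)$.*

*Proof.* Here $d\asymp hE$ and $\varkappa=0$. Consider any limit above $o_+$. From $\langle\mathbb LP\rangle=O(\gamma\delta)$ and Lemma 1,

$$\sum_j\langle L_j^\dagger\psi,\sigma L_j^\dagger\psi\rangle=O(\delta^2+\gamma\delta)=o(d).$$

So $\phi_1$ and $\phi_2$ are null for $\sigma_1$.

If a Hermite function $v$ is null for $\sigma_1$, take $f_1=|v\rangle\langle v|$ and $f_0=0$ in (17). The $\sigma_1$ term vanishes by Cauchy–Schwarz, so each $b_j^\dagger v$ is null for $\sigma_0$. In the same way, if $v\perp\phi_0$ is null for $\sigma_0$, each $b_j^\dagger v$ is null for $\sigma_1$. By induction, $\sigma_0$ vanishes on even Hermite functions and $\sigma_1$ on odd ones.

At $z^0=(0,+)$ and at $z^1=(\frac\pi2e_2,-)$, the parity $(-1)^N$ acts on profiles by $\xi\mapsto-\xi$. At $z^1$ this follows from $U_1^2\Phi=\Phi$. Since $\rho_\pm$ has parity $\pm$, the form $\sigma_0$ also vanishes on odd functions and $\sigma_1$ on even ones. Both forms are therefore zero. ∎

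Above $o_-$ the parities are reversed, and no sequence of local emissions ends in the dark state.

## 6. Convergence of periodic observables

Let $\mu_0$ be the joint law of the stabilizer phases and the parity in the state $\rho_0$, projected from $\Omega$ to $\mathbb S$. It is absolutely continuous.

**Proposition 3 (Limit equation).** *If $E/\delta^{3/2}\to\infty$, every fixed admissible $f$ satisfies*

$$\sigma\Big(\mathcal Af+\tfrac\beta2(\iota f-f)-\lambda f\Big)+\beta F\big(f(o_-)-f(o_+)\big)-\lambda Ff(o_+)+\lambda\mu_0(f)=o(E).\tag{19}$$

*Proof. Step 1: averages.* Use Proposition 1 and Lemma 7 with $k=0$ and $L=\theta/h$. For $\theta\ge h$, this gives

$$\sigma(1_{r\le\theta})+\sum_j\sigma(K_j1_{r\le\theta}K_j)\le C\theta E.\tag{20}$$

Let $G\in\Psi_n(1)$ be supported at a fixed distance from $o_\pm$, where $R^{-1}=O(h)$. Applying (11) to $\mathcal R(G-\overline G)$ gives

$$\langle G\rangle=\langle\overline G\rangle+O(h).\tag{21}$$

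For a smooth slow $g$ with such a support, the product rule of Appendix B gives

$$\mathbb L(gK_j^2)\in-(X_1g+X_2g+2g)K_j^2+c_j^2g+h\Psi_2(1).$$

By (11) and (21), $\langle gK_j^2\rangle=\frac14\langle g\rangle+O(h)$. Near $o_\pm$ we use (20), Cauchy–Schwarz for the terms containing $\zeta$, and $\sum_j\|K_j\psi\|^2\to1$. Letting $\theta\to0$, we obtain for every continuous slow $g$

$$\langle g\rangle=Fg(o_+)+\sigma(g)+o(1),\qquad\sum_j\langle K_jgK_j\rangle=Fg(o_+)+\tfrac12\sigma(g)+o(1).\tag{22}$$

*Step 2: the case where $e=0$ near $o_\pm$ in (7).* Put $f_\delta=f+c_+\chi_+(hR-\sqrt W)$, where $\chi_+$ is a fixed small cutoff around $o_+$. Then $f_\delta=f+O(h)$ and $\nabla f_\delta\in S(1)$. By Lemma 5 and (16),

$$\delta^{-1}\mathbb L\hat f_\delta=\mathcal Af+O(h^{-1}R^{-3})+h^{-1}G,\qquad G\in\Psi_4(R^{-2}).$$

Both errors vanish near $o_-$. By Proposition 2, the first has $\sigma$-expectation $o(E)$. For the second, (13) and Propositions 1 and 2 give

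$$|\sigma(G)|^2\le\sigma(R^{-2}1_{\operatorname{supp}G})\,\sigma(G^\dagger R^2G)=o(h^2E^2).$$

Applying (12) to $(\hat f_\delta-f(o_+))/h$, we conclude that $\delta^{-1}\langle\mathbb L\hat f_\delta\rangle=\sigma(\mathcal Af)+o(E)$.

Both $\hat f_\delta-f_\delta$ and $[K_j,f_\delta]$ lie in $h\Psi_2(1)$. Hence

$$\kappa\delta^{-2}\langle D^*[a]\hat f_\delta\rangle=\beta\Big[\sum_j\langle K_j(\iota f-f)K_j\rangle+O(h)\Big].\tag{23}$$

Now test (10) with $\hat f_\delta$. Using (22) and $\beta+\lambda\le E$, we get (19).

*Step 3: the general case.* Subtract from $f$ the remainder $e$, multiplied by a cutoff at scale $\theta$. By (6) and (7), this changes $f$ and $\mathcal Af$ only where $r\le\theta$, and by $o(1/\theta)$ as $\theta\to0$. By (20), the resulting change in (19) is $E$ times a quantity that tends to zero with $\theta$. Apply Step 2 and let $\theta\to0$. ∎

We now construct the admissible functions that we need. By (6) and (7), the flux of $Z^{-1}W^{-1/2}A\nabla f$ out of a small circle around $o_\pm$ tends to $\pi c_\pm/Z$. So $c_-=0$ means zero flux at $o_-$.

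**(a)** Let $g$ be smooth and $\frac\pi2$-periodic in each variable. The solution of $-\mathcal Af=g$ with $f(o_\pm)=0$ has the same periodicity. By Green's formula, its flux is $\int_\square g\,d\nu$. It is therefore admissible when this integral vanishes. For $g=1$ we call the solution $T$. It has flux $1$.

**(b)** Let $Y_\beta$ solve $\mathcal AY=\beta Y$ with $Y(o_\pm)=\pm1$. The map $\iota$ and the reflections in the sides of $\square$ preserve $\mathcal A$ and exchange $o_\pm$. By uniqueness, $\iota Y_\beta=-Y_\beta$, and $Y_\beta=0$ on $\partial\square$. Green's formula shows that $Y_\beta$ minimizes (8) and has flux $\mp\mathcal C(\beta)$ at $o_\pm$. Hence $T_\beta=T+(1-Y_\beta)/\mathcal C(\beta)$ is admissible, and

$$\mathcal AT_\beta+\tfrac\beta2(\iota T_\beta-T_\beta)=-1,\qquad T_\beta(o_+)=0,\qquad T_\beta(o_-)=\frac2{\mathcal C(\beta)}.\tag{24}$$

**(c)** For $\lambda>0$, the solution of $\mathcal Af=\lambda f$ with $f(o_\pm)=1$ has negative flux, again by Green's formula. A convex combination of it with $Y_\lambda$ is an admissible $f_\lambda$ with $\mathcal Af_\lambda=\lambda f_\lambda$ and $f_\lambda(o_+)=1$.

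Let $e^{t\mathcal A}$ be the sub-Markov semigroup on $L^2(\mathbb S,\nu)$ associated with the closure of $\int\nabla f\cdot A\nabla f\,d\nu$ on $C_c^\infty(\mathbb S\setminus\{o_+\})$. It describes the diffusion (5), absorbed at $o_+$ and reflected at $o_-$.

**Theorem 1 (Preparation time).** *Let $\kappa=o(\epsilon^3)$, and let $\rho(0)=\rho_0$ be any density operator independent of $\epsilon$. Then, locally uniformly in $t\ge0$,*

$$1-\langle\psi_\epsilon,\rho(t/\delta^2)\psi_\epsilon\rangle\longrightarrow\mu_0(e^{t\mathcal A}1).$$

*The limit is continuous, equals $1$ at $t=0$, and is at most $Ce^{-ct}$, with $c,C>0$ independent of $\rho_0$.*

*Proof.* By Lemma 1 we may replace $\psi_\epsilon$ by $\psi$. Both sides are Lipschitz in $\rho_0$ for the trace norm, uniformly in $\epsilon$ and $t$. So we may assume that $\rho_0$ has finite Fock support.

An admissible function is Lipschitz. If it vanishes at $o_+$, cutting off and mollifying places it in the form domain. Integration by parts then places it in the domain of the generator, because its flux at $o_-$ is zero. Applied to $1-f_\lambda$, this gives $1-f_\lambda=\lambda(\lambda-\mathcal A)^{-1}1$.

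Let $F(t)=\langle\psi,\rho(t/\delta^2)\psi\rangle$. Since $E\ge\lambda$ and $\beta\to0$, Proposition 3 applied to $f_\lambda$ gives

$$\lambda\int_0^\infty e^{-\lambda t}F(t)\,dt\longrightarrow\mu_0(f_\lambda)=\lambda\int_0^\infty e^{-\lambda t}\big(1-\mu_0(e^{t\mathcal A}1)\big)dt$$

for every $\lambda>0$. Moreover,

$$F'(t)\ge-\delta^{-1}\|H\psi\|-\kappa\delta^{-2}\|N\psi\|\ge-C(\delta+\beta).$$

Thus $F(t)+C(\delta+\beta)t$ is nondecreasing. The limit function is continuous, because $\mu_0$ is absolutely continuous. The continuity theorem for Laplace transforms now gives locally uniform convergence.

Finally, (24) with $\beta=0$ gives

$$t\,e^{t\mathcal A}1\le\int_0^te^{s\mathcal A}1\,ds=T_0-e^{t\mathcal A}T_0\le2\|T_0\|_\infty.$$

The semigroup property turns this into exponential decay. ∎

## 7. Steady states and effect of photon loss

**Theorem 2 (Steady states).** *Let $\rho$ be any steady state of (1), and let $F_\epsilon=\langle\psi_\epsilon,\rho\psi_\epsilon\rangle$.*

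1. *There are $c,C,\epsilon_0>0$ such that, for all $\epsilon<\epsilon_0$ and all $\kappa\ge0$,*
$$c\min(1,\epsilon^{3/2}+\kappa\epsilon^{-3})\le1-F_\epsilon\le C\min(1,\epsilon^{3/2}+\kappa\epsilon^{-3}).$$
2. *If $\kappa=O(\epsilon^3)$ and $\kappa/\epsilon^{9/2}\to\infty$, then*
$$1-F_\epsilon\sim\frac{2\beta}{\mathcal C(\beta)+2\beta}.$$
3. *Suppose $\beta\to\beta_0<\infty$, and let $F_0=\mathcal C(\beta_0)/(\mathcal C(\beta_0)+2\beta_0)$. The law of $x=(\eta q,\eta p)$ modulo $\pi$ converges weakly to*
$$F_0\,\mathrm{Dirac}_0+(1-F_0)\,\frac{dx}{4Z\sqrt{\sin^22x_1+\sin^22x_2}}.$$
*In particular, $\langle e^{2i\eta q}\rangle$ and $\langle e^{2i\eta p}\rangle$ tend to $F_0$.*

*Proof.* We first work with $F$. Here $\lambda=0$ and $E=1-F+\beta$.

*Upper bound and item 2.* Suppose that $\beta$ is bounded and $E/\delta^{3/2}\to\infty$. Pass to a subsequence with $\beta\to\beta_0$, and insert $T_{\beta_0}$ in (19). By (24),

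$$1-F=\frac{2\beta F}{\mathcal C(\beta)}+o(1-F+\beta).$$

This proves item 2. It also excludes any sequence with $(1-F)/(\delta^{3/2}+\beta)\to\infty$, which proves the upper bound in item 1.

*Lower bound.* We first show that $1-F\ge c\min(1,\beta)$, without assuming that $\beta$ is bounded. Suppose instead that $1-F=o(\min(1,\beta))$ along a sequence. Take a smooth slow $f$ equal to $1$ on the disc of radius $1/2$ around $o_+$ and to $0$ near $o_-$.

By Lemma 5, $G=\delta^{-1}\mathbb L\hat f$ lies in $\Psi_4(1)$ and vanishes on the support of $\psi$. Hence $\langle G\rangle=\sigma(G)$. Identity (23) uses only the moments of Lemma 4, so it holds for every $\kappa$. These moments and $F\to1$ show that its bracket tends to $-1$. Stationarity therefore gives

$$\sigma(G)=\beta(1+o(1)).$$

The left side is bounded, so $\beta$ is bounded. Then (13) with $w=1$ and Proposition 1 give $\beta\le C(1-F)+ChE$. Hence $\beta\le C'(1-F)$, a contradiction.

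For $\beta\le1$, Proposition 1 now gives $\delta^{3/2}\le CE\le C'(1-F)$. For $\beta\ge1$ we already have $1-F\ge c$. This completes item 1.

*Change of target.* By Lemma 1, $\sqrt{1-F_\epsilon}=\sqrt{1-F}+O(\delta)$. Since $1-F\ge c\delta^{3/2}$, the ratio of the two infidelities tends to one.

*Item 3.* If $\beta_0=0$, then $F\to1$ and the claim follows. Otherwise, (19) and construction (a) give $\sigma(g)=(1-F)\int_\square g\,d\nu+o(1)$ for every smooth $\frac\pi2$-periodic $g$.

For any smooth $g$ on $\mathbb T$, (20) and (21) give $\langle g\rangle=Fg(0)+\sigma(\overline g)+o(1)$. The function $\overline g$ is $\frac\pi2$-periodic, so the limit law follows. The background is invariant under $x_j\mapsto x_j+\frac\pi2$ and does not contribute to the stabilizers. ∎

## 8. Concluding remarks

The two dissipators of [1] do stabilize the qunaught. As $\epsilon\to0$, the steady-state fidelity tends to one if and only if $\kappa=o(\epsilon^3)$.

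The limit equation (19) explains this threshold. The qunaught loses photons at rate $\kappa\langle\psi,N\psi\rangle\sim\beta\delta^2$. Each loss sends the slow variable from $o_+$ to $o_-$, and the return takes a mean time $2/(\mathcal C(\beta)\delta^2)$. Repairing one lost photon thus takes as long, in order of magnitude, as preparing the state from vacuum.

Item 3 of Theorem 2 agrees qualitatively with the simulations of [1]: weight leaves a peak that remains sharp on the scale of the lattice. For the value $\epsilon=0.15$ used there, $\beta\approx118\,\kappa$. Our results are asymptotic, however, and give no error bound at that value.

We have not computed the constant in the $\epsilon^{3/2}$ law. Nor have we proved uniqueness of the steady state at fixed $\epsilon$, which Theorem 2 does not require. It would be useful to know whether a weak parity-breaking term improves the threshold by allowing capture at $o_-$.

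## Appendix

### A. Proofs of Lemmas 2 and 3

Let $y_j=\sin^22x_j$. With respect to $\nu$, the divergences of $X_1$, $X_2$ and $V$ are $u_1y_2/W$, $u_2y_1/W$ and $u_1u_2$. Also $\frac14\nabla\log W^{-1/2}\cdot\nabla=-(u_1X_1+u_2X_2)/W$. The two expressions for $\mathcal A$ therefore differ by

$$\frac{u_1}W(-1+y_2+u_2^2)X_1+\frac{u_2}W(-1+y_1+u_1^2)X_2=0.$$

Put $\Sigma=y_1^2+y_2^2$. Using $X_jy_j=2u_jy_j$ and $X_ju_j=-y_j$, we find

$$\begin{aligned}\tfrac14\Delta\sqrt W&=W^{-1/2}(1-2W+\Sigma/W),\\(X_1^2+X_2^2)\sqrt W&=W^{-1/2}(2W-2\Sigma-y_1y_2-\Sigma/W),\\VW^{-1}V\sqrt W&=W^{-1/2}(y_1y_2-1).\end{aligned}$$

The sum is $-2\Sigma/\sqrt W$. Expansion (6) follows from $W=4r^2+O(r^4)$ and $V=\pm r\partial_r+O(r^3)\nabla$. This proves Lemma 2.

For Lemma 3, subtract a smooth function that is constant near each of $o_\pm$. This reduces the prescribed values to zero. The function $\mathcal AW$ is bounded and tends to $4$ at $o_\pm$. So for small $\theta>0$, the barrier $\sqrt W-\theta W\ge0$ satisfies $\mathcal A(\sqrt W-\theta W)\le-c<0$.

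Solve the Dirichlet problem outside two shrinking discs. The maximum principle and interior Schauder estimates [13] give a limit solution with $|f|\le Cr$. Rescaling annuli gives $|\nabla^kf|\le Cr^{1-k}$ for $k\le3$. Uniqueness follows from the maximum principle.

By (6), $(\frac12\partial_r^2+\frac1{4r^2}\partial_\vartheta^2)f$ is bounded. The angular mean of $f$ is therefore $2c_\pm r+O(r^2)$ for some constant $c_\pm$.

Let $e=f-c_\pm\sqrt W$. As $t\to0$, the functions $e(tx)/t$ are precompact in $C^2_{\rm loc}(\mathbb R^2\setminus\{0\})$. Any limit is $O(r)$, has zero angular mean, and is annihilated by $\frac12\partial_r^2+\frac1{4r^2}\partial_\vartheta^2$. Its Fourier mode of order $l\ne0$ is a combination of the powers $r^\alpha$ with $2\alpha(\alpha-1)=l^2$. No nonzero such combination is $O(r)$ on $(0,\infty)$. So every limit vanishes, which is (7). ∎

### B. Proof of Lemma 4

On slow operators, (4) satisfies the product rule

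$$\mathbb L(OO')=(\mathbb LO)O'+O\,\mathbb LO'+\sum_j[\ell_j^\dagger,O][O',\ell_j].$$

The commutators are

$$[f,\ell_j]=-hc_j\partial_jf,\qquad[K_j,\ell_j]=-ic_j-hs_jK_j,\qquad[K_i,\ell_j]=\pm\delta c_j/\eta^2\quad(i\ne j).$$

They give $\mathbb LK_j\in-K_j+hS(1)$ and $\mathbb LK_j^2\in-2K_j^2+c_j^2+h\Psi_2(1)$. For a slow $f\in S(w)$, they give $\mathbb Lf\in S(w)$ and, by induction,

$$\mathbb L(fK^\alpha)\in(\mathbb Lf-|\alpha|f)K^\alpha+h\Psi_{|\alpha|}(w)+\Psi_{|\alpha|-1}(w).$$

Consequently,

$$w^{-1/2}(\mathbb LB)w^{-1/2}\in\mathcal N^{n/2}\big(w^{-1}\mathbb Lw-2n\big)\mathcal N^{n/2}+h\Psi_{2n}(1)+\Psi_{2n-1}(1).$$

Choose $n$ with $2n\ge3+\sup|w^{-1}\mathbb Lw|$. Ladder operators give $\|K^\alpha\phi\|\le C\|\mathcal N^{|\alpha|/2}\phi\|$, uniformly in $\delta$. Moving half of the derivatives to each side proves the second inequality in (9). It also bounds the two remainders above by $Ch\mathcal N^n$ and, after interpolation, by $\mathcal N^n+C$. This proves the first inequality.

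Take $w=1$. Since $D^*[a]\mathcal N^n\le0$, we have $\mathcal L^*\mathcal N^n\le\delta(C-\mathcal N^n)$ on Schwartz vectors. Let $P_k$ project onto the states with at most $k$ photons. The flow of $\dot\rho=P_k(\mathcal L\rho)P_k$ is completely positive and does not increase the trace. It obeys the same moment bound, because the omitted diagonal block is positive. Compactness then gives a trace-preserving solution of (1) with that bound.

To prove uniqueness, note that $[M_j,M_j^\dagger]=\delta(2+\delta)c_j^2$ and $[a,a^\dagger]=1$ are bounded. For a Hermitian difference $\varrho$ of two solutions with these moments, Cauchy–Schwarz gives

$$2\operatorname{Tr}(\varrho\,D[M]\varrho)\le\operatorname{Tr}([M,M^\dagger]\varrho^2).$$

Gronwall's lemma gives uniqueness. The solution maps then extend by density to a semigroup of channels.

Time averages and compactness produce a steady state. Given any steady state, approximate it in trace norm by states of finite Fock support and evolve these for a long time. The distance does not increase, and their moments fall below $C+1$. Lower semicontinuity gives the stationary moment bound. ∎

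### C. Proof of Lemma 5

Let $Q=\sum_js_j^2(\tau_j-1)$. Expand (4) and move the trigonometric factors to the left. Apart from $\delta^{-1}QG$, every term has either a bounded prefactor or the prefactor $s_jc_j/h\in S(R)$. Hence

$$\mathbb LG\in\delta^{-1}QG+\Psi_{n+2}(wR)\qquad\text{for }G\in\Psi_n(w).\tag{25}$$

For a function $f$, with $g_j=\tau_jf-f$, the exact formula is

$$\mathbb Lf=\delta^{-1}Qf+\sum_j\Big[-X_j\tau_jf+\tfrac\delta2\partial_j(c_j^2\partial_jf)+K_jc_j^2g_jK_j-u_jg_j\Big].\tag{26}$$

The last two terms are odd under $\tau_j$, so their average is zero.

A function of zero average splits into three components, which transform under $\tau_1,\tau_2$ like $u_1$, $u_2$ and $u_1u_2$. In these components,

$$Q=-\begin{pmatrix}1&0&-u_2\\0&1&-u_1\\-u_2&-u_1&2\end{pmatrix}.$$

Let $\mathbf u=(u_2,u_1,1)^T$, so that $Q\mathbf u=-(0,0,W)^T$. Define

$$\mathcal R=-\delta\operatorname{diag}(1,1,0)-R^{-2}\mathbf u\mathbf u^T.$$

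Then $\delta^{-1}Q\mathcal R=1-R^{-2}(0,0,1)^T\mathbf u^T$. Applying $\mathcal R$ to coefficients and using (25) proves the second part of the lemma.

For slow $f$, let $f^{(1)}=\mathcal R(X_1f+X_2f)\in S(wR^{-1})$. Its first two components are

$$-\delta X_1f-u_2R^{-2}Vf\qquad\text{and}\qquad-\delta X_2f-u_1R^{-2}Vf.$$

Apply (26) to $f+f^{(1)}$. The term $\delta^{-1}Qf^{(1)}$ cancels $-(X_1+X_2)f$, up to a function of zero average in $S(wR^{-1})$. The relevant averages are

$$\overline{-\textstyle\sum_jX_j\tau_jf^{(1)}}=\delta\big(X_1^2+X_2^2+V(W+\delta)^{-1}V\big)f,\qquad\overline{\tfrac\delta2\textstyle\sum_j\partial_j(c_j^2\partial_jf)}=\tfrac\delta4\Delta f.$$

Hence $\mathbb L(f+f^{(1)})\in\delta\mathcal A_\delta f+G+S(wR^{-3})$, where $G\in\Psi_2(wR^{-1})$ and $\overline G=0$. The operator $\hat f=f+f^{(1)}-\mathcal RG$ has the required properties. All these operations are local on $\mathbb S$. ∎
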